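# The worst-case horizon for computing control invariant sets from the preimages of a seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control invariant set for a constrained linear system can be obtained by computing preimages of a convex seed set until their convex hull covers the seed, as proposed by Fiacchini and Alamir. We determine how many steps this takes. Assume that the seed and the convex constraints are symmetric, that the input is bounded, and that the seed lies in some bounded λ-contractive set, which need not be known. For nonsingular dynamics of dimension $n$ without state constraints, the worst case is
$$\frac{1+\lambda}{1-\lambda}\Big(n+O\big(n^{1/3}\log^{2/3}n\big)\Big)$$
steps, uniformly in $\lambda\in(0,1)$, however ill-conditioned the data are. The lower bound does not depend on the stop condition: for shorter horizons there may be no control invariant set between the seed and the hull of its preimages. With singular dynamics or state constraints, no bound in terms of $n$ and $\lambda$ exists, even in the plane. Taking the convex hull before each preimage, instead of once at the end, restores the same bound in these cases.

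## I. Introduction

Most procedures for obtaining control invariant sets iterate the one-step backward operator [3], [4], [5]. Started from the state constraints, the iteration gives outer approximations of the maximal set, which need not be invariant. Started from a known invariant set, such as the origin [6], it gives invariant inner approximations.

Fiacchini and Alamir [1], [2] start from an arbitrary convex set, called here the *seed*. They stop when the seed is covered by its $N$-th preimage, or by the convex hull of its first $N$ preimages. No Minkowski sum is computed, since the sets are represented implicitly by linear constraints. The cost of the method is then governed by the horizon $N$, for which no bound is given. It is noted in [1, Remark 4] that the convex hull condition can hold earlier than the $N$-step one, at the price of a number of variables quadratic in $N$.

Iteration bounds and convergence rates are available for the related problem of approximating maximal sets [7], [8], [9]. Their constants depend on the system matrices and on the geometry of the constraints. For autonomous systems, Ossareh and Kolmanovsky [10] bound the determination index of the maximal admissible set [11] by expanding a power of the matrix in lower powers with small coefficients. They find the exponent by a numerical recursion and observe that other expansions may do better.

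The autonomous problem is tied to the question of how late a stable linear recurrence can peak. For a root $\lambda$ of multiplicity $n$, Polyak, Shcherbakov and Smirnov [12] exhibit a solution peaking at time $\lfloor (n-1)/(1-\lambda)\rfloor$; see [13] for the size of such peaks. This order of magnitude also appears in the inequalities of Turán [14] and Erdélyi [15] for exponential sums, and in the theory of weighted polynomials [16]. The ratio $(1+\lambda)/(1-\lambda)$ is known to delimit the significant Fourier coefficients of the powers of one Blaschke factor [17]. These results do not involve a constrained input, whose admissible feedbacks are in general nonlinear.

In this paper we find the worst-case horizon, with its leading constant, for symmetric convex data and seeds contained in a bounded λ-contractive set. The upper bound (Theorem 1) is proved for a nested variant of the iteration of [1], whose representation is linear in $N$. The variant coincides with the original for nonsingular dynamics without state constraints. Asymmetric data are also covered, at a cost logarithmic in the asymmetry. For polyhedral data and a full-dimensional seed, a single LP certifies the stop condition at the same horizon, provided a linear feedback achieves the contraction (Theorem 2).

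The matching lower bound (Theorem 3) holds for a controllable single-input system with the unit box as seed. Finally, planar examples show that the $N$-step condition admits no bound in terms of $n$ and $\lambda$. Neither does the original convex hull condition if the dynamics is singular or the state is constrained.

*Notations.* The convex hull is denoted by $\mathrm{co}$, the Minkowski sum by $\oplus$, and the unit box of $\mathbb R^n$ by $\mathcal B^n$. A set $\Sigma$ is symmetric if $\Sigma=-\Sigma$. The pair $(x,u)$ stands for the stacked vector, and likewise for matrices. The space of real square-summable sequences indexed by $0,1,2,\dots$ is $\ell_2$, with norm $\|\cdot\|_2$.

## II. Problem formulation and preliminary results

Consider the system
$$x^+=Ax+Bu,\qquad x\in X\subseteq\mathbb R^n,\quad u\in U\subseteq\mathbb R^m, \tag{1}$$
and a seed $\Omega\subseteq\mathbb R^n$. Put $W=X\times U$ and
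$$Q(\Sigma)=\{x\in X:\ Ax+Bu\in\Sigma\ \text{ for some } u\in U\}. \tag{2}$$
A set $\Sigma$ is control invariant if $\Sigma\subseteq Q(\Sigma)$, and λ-contractive if $\Sigma\subseteq Q(\lambda\Sigma)$.

**Assumption 1.** The sets $X$, $U$, $\Omega$ are closed and convex and contain the origin, and $U$, $\Omega$ are bounded. For some $\sigma\ge1$ one has $-X\subseteq\sigma X$, $-U\subseteq\sigma U$ and $-\Omega\subseteq\sigma\Omega$.

**Assumption 2.** The seed is contained in a bounded λ-contractive set $C$, with $\lambda\in(0,1)$.

Assumption 1 is in force throughout, and $\sigma=1$ is the symmetric case. Controllability is not required, and the seed may have empty interior. The set $C$ is used only in the analysis. If $(A,B)$ is stabilizable and the origin is interior to $W$, then Assumption 2 holds for some $\lambda$ after scaling the seed down.

Let $\Omega_0=\Omega$ and $\Omega_{k+1}=Q(\Omega_k)$. The two stop conditions of [1] are the $N$-step condition
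$$\Omega\subseteq\Omega_N \tag{3}$$
and the convex hull condition
$$\Omega\subseteq\mathrm{co}\Big(\bigcup_{k=1}^N\Omega_k\Big). \tag{4}$$
Under either one, the right-hand side of (4) is control invariant.

**Remark 1.** If $C\subseteq\varrho\,\Omega$, then (3) holds as soon as $\varrho\lambda^N\le1$. This elementary estimate is good when the seed has roughly the shape of $C$. But $\varrho$ is unknown and can be arbitrarily large, and our aim is a bound that does not involve it.

We study the nested iteration
$$\Gamma_0=\{0\},\qquad \Gamma_{k+1}=Q\big(\mathrm{co}(\Omega\cup\Gamma_k)\big), \tag{5}$$
with stop condition
$$\Omega\subseteq\Gamma_N. \tag{6}$$

> **Algorithm 1** (nested hull).
> **Input:** $A$, $B$, $X$, $U$, $\Omega$.
> For $N=1,2,\dots$, form $\Gamma_N$ by (5), until (6) holds.
> **Output:** $\Gamma_N$.

**Proposition 1.** The sets $\Gamma_k$ are convex and nondecreasing. If (6) holds with $N\geq 1$, then $\Gamma_N$ is control invariant. Moreover $\Gamma_N\supseteq\mathrm{co}\big(\bigcup_{k=1}^N\Omega_k\big)$, with equality if $X=\mathbb R^n$ and $\det A\ne0$.

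*Proof.* The operator $Q$ is monotone and preserves convexity, and $\Gamma_0\subseteq\Gamma_1=\Omega_1$. By induction the $\Gamma_k$ are convex and nondecreasing, and $\Omega_k\subseteq\Gamma_k$ for $k\ge1$. If (6) holds, then $\mathrm{co}(\Omega\cup\Gamma_{N-1})\subseteq\Gamma_N$, hence $\Gamma_N\subseteq Q(\Gamma_N)$.

If $X=\mathbb R^n$ and $A$ is nonsingular, then $Q(\Sigma)=A^{-1}(\Sigma\oplus(-BU))$. This map commutes with unions and with convex hulls, so the equality follows by induction. ∎

Thus, for $X=\mathbb R^n$ and nonsingular $A$, the algorithm above is exactly Algorithm 1 of [1]. In every case its sets have a short implicit description.

**Proposition 2.** A point $x$ belongs to $\Gamma_N$ if and only if there are vectors $z_t,v_t,y_t$ and scalars $1=e_0\ge e_1\ge\dots\ge e_N\ge0$ such that $z_0=x$, $z_N=0$ and, for $0\le t<N$,
$$Az_t+Bv_t=z_{t+1}+y_{t+1},\qquad (z_t,v_t)\in e_tW,\qquad y_{t+1}\in(e_t-e_{t+1})\Omega. \tag{7}$$

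*Proof.* Assume (7). We show by backward induction that $z_t\in e_t\Gamma_{N-t}$. This is clear if $t=N$ or $e_t=0$. Otherwise $(z_t,v_t)/e_t\in W$ and
$$\frac{Az_t+Bv_t}{e_t}\in\frac{e_{t+1}}{e_t}\,\Gamma_{N-t-1}\oplus\Big(1-\frac{e_{t+1}}{e_t}\Big)\Omega\subseteq\mathrm{co}(\Omega\cup\Gamma_{N-t-1}).$$

Conversely, let $z_t=e_tz$ with $z\in\Gamma_{N-t}$. Then $Az+Bu=cz'+(1-c)y$ for some $u\in U$, $z'\in\Gamma_{N-t-1}$, $y\in\Omega$ and $c\in[0,1]$. Take $v_t=e_tu$, $e_{t+1}=ce_t$, $z_{t+1}=e_{t+1}z'$ and $y_{t+1}=(e_t-e_{t+1})y$, and iterate. ∎

For polytopic $X$, $U$, $\Omega$, the relations (7) are linear constraints in $O(N(n+m))$ variables, against the order $N^2m+Nn$ of [1].

The bounds will be expressed through
$$\kappa=\frac{1+\lambda}{1-\lambda},\qquad L_\sigma=\ln(8\sigma n^2),\qquad \Delta_\sigma=\max\big\{L_\sigma,\ n^{1/3}L_\sigma^{2/3}\big\}. \tag{8}$$
Note that $\Delta_\sigma\ge L_\sigma>2$.

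Two elementary facts are used repeatedly. First, $\ln\frac{1+\theta}{1-\theta}$ is at least $2\theta$ on $[0,1)$ and at most $2\theta+\theta^3$ on $[0,1/2]$. Second, for $\mu\in(0,1)$ and $\nu=\frac{1+\mu}{1-\mu}$, the map $b_\mu(\zeta)=\frac{\zeta-\mu}{1-\mu\zeta}$ satisfies
$$b_\mu\Big(\frac{\nu+\theta}{\nu-\theta}\Big)=\frac{1+\theta}{1-\theta},\qquad -1<\theta<1. \tag{9}$$

## III. Upper bound on the horizon

In this section we write $L=L_\sigma$, $\Delta=\Delta_\sigma$ and
$$\eta=2ne^{-L}=\frac1{4\sigma n},\qquad \bar N=\lfloor\kappa(n+12\Delta)\rfloor .$$

A trajectory starting at $x\in\Omega$ may take arbitrarily long to re-enter a thin seed. However, (7) allows small multiples of $x$ to be subtracted along the way. We first make the tail of the trajectory obey a linear recurrence, and then cancel it with delayed copies of the trajectory itself.

### A. Expansion of matrix powers

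The cancellation uses an expansion of the type considered in [10]. The next lemma bounds its length for an arbitrary stable spectrum.

**Lemma 1.** Let $\Phi$ be a real square matrix of order at most $n$, with spectral radius at most $\mu\in(0,1)$. Put $\nu=\frac{1+\mu}{1-\mu}$ and $T=\lceil\nu(n+2\Delta)\rceil$. Among any $\lceil\nu\rceil$ consecutive integers not smaller than $T$ there is one, $D$, such that
$$\Phi^D=\sum_{k=0}^{T-1}c_k\Phi^k\qquad\text{with}\qquad\sum_{k=0}^{T-1}|c_k|\le\eta. \tag{10}$$

*Proof.* Let $\chi(\zeta)=\prod_{j=1}^n(\zeta-a_j)$ be the characteristic polynomial of $\Phi$, multiplied by a power of $\zeta$ if its degree is less than $n$. Let $\mathcal F\subset\ell_2$ be the $n$-dimensional space of real solutions of the recurrence with characteristic polynomial $\chi$. By the Cayley–Hamilton theorem, each entry of $\Phi^k$, as a function of $k$, belongs to $\mathcal F$.

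The generating function $F(\zeta)=\sum_kf_k\zeta^k$ of $f\in\mathcal F$ equals $P(\zeta)/\prod_j(1-a_j\zeta)$ with $\deg P<n$. Since the roots are closed under conjugation,
$$F(\zeta)=\frac{P(\zeta)}{\chi(\zeta)}\prod_{j=1}^n\frac{\zeta-a_j}{1-\bar a_j\zeta}.$$
Take $\theta=L/(2\Delta)$, so that $\theta\le1/2$ and $n\theta^3\le L/8$. Let $r=\frac{\nu+\theta}{\nu-\theta}\in(1,1/\mu)$.

Each factor of the product has modulus one on $|\zeta|=1$. On $|\zeta|=r$ its modulus is at most
$$\frac{r-|a_j|}{1-|a_j|r}\le b_\mu(r)=\frac{1+\theta}{1-\theta}.$$
For $|\zeta|>\mu$ the function $P/\chi$ is a power series in $1/\zeta$. Hence its mean square on $|\zeta|=r$ is at most its mean square on $|\zeta|=1$, which equals $\|f\|_2^2$. Parseval's identity gives
$$\sum_kf_k^2r^{2k}\le\Big(\frac{1+\theta}{1-\theta}\Big)^{2n}\|f\|_2^2.$$
Since $T\ln r\ge2\theta(n+2\Delta)$, it follows that
$$\sum_{k\ge T}f_k^2\le e^{2n\theta^3-8\theta\Delta}\|f\|_2^2\le e^{-3L}\|f\|_2^2. \tag{11}$$
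In particular $\|f\|_2^2\le2T\max_{k<T}f_k^2$.

Let $f^1,\dots,f^n$ be an orthonormal basis of $\mathcal F$ and put $\pi_k=\sum_i(f^i_k)^2$. By (11), $\sum_{k\ge T}\pi_k\le ne^{-3L}$. So one of the given integers satisfies $\pi_D\le ne^{-3L}/\nu$. Moreover $T\le\nu(n+2\Delta+1)\le3\nu nL$. Hence, for every $f\in\mathcal F$,
$$f_D^2\le\pi_D\|f\|_2^2\le6n^2Le^{-3L}\max_{k<T}f_k^2\le\eta^2\max_{k<T}f_k^2 .$$

Thus $(f_0,\dots,f_{T-1})\mapsto f_D$ is a linear functional of norm at most $\eta$ on a subspace of $\mathbb R^T$ with the maximum norm. A Hahn–Banach extension provides $c_k$ with $\sum|c_k|\le\eta$ and $f_D=\sum_{k<T}c_kf_k$ on $\mathcal F$. Applied to the entries of $\Phi^k$, this is (10). ∎

### B. Trajectories with a linear tail

For the rest of this section fix
$$\nu=\kappa\Big(1+\frac1n\Big),\qquad\mu=\frac{\nu-1}{\nu+1},\qquad S=\lceil\nu L/2\rceil .$$
Then $\mu^S\le e^{-2S/\nu}\le e^{-L}$ and
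$$\mu-\lambda=\frac{2(\nu-\kappa)}{(\nu+1)(\kappa+1)}\ge\frac1{2n\nu}.$$

On the linear span of $W$ define the seminorm $\|w\|=\inf\{c>0:\pm w\in cW\}$. By Assumption 1, $w\in W$ implies $\|w\|\le\sigma$. Conversely, $\|w\|\le c$ with $c>0$ implies $w\in cW$.

A trajectory $w_t=(x_t,u_t)$, $t\ge0$, of (1) is called *λ-decaying* if the sequence $\lambda^{-t}w_t$ is bounded and lies in $W$. Every $x\in C$ starts such a trajectory. Indeed, from $x'_0=x$ choose recursively $u'_t\in U$ and $x'_{t+1}\in C$ with $Ax'_t+Bu'_t=\lambda x'_{t+1}$, and take $w_t=\lambda^t(x'_t,u'_t)$.

The next lemma extracts a linear feedback from a single trajectory by least squares.

**Lemma 2.** Let $w$ be a λ-decaying trajectory with $x_0\ne0$, and let $E$ be the span of its states. There exist an integer $s\in[S,S+\nu]$ and a linear map $K:E\to\mathbb R^m$ with the following properties.

1. The map $\Phi=A+BK$ sends $E$ into itself and has spectral radius at most $\mu$.
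2. The trajectory $\tilde w$ that equals $w$ before time $s$, and uses $u=Kx$ from time $s$ on, satisfies $\|\tilde w_t\|\le\sigma\eta$ for all $t\ge S$.

*Proof.* The operator $\mathcal R:\ell_2\to E$ given by $\mathcal Ra=\sum_ta_t\mu^{-t}x_t$ is bounded and onto. Let $\mathcal R^\dagger$ be its minimum-norm right inverse, which is linear. For $x\in E$ and $a=\mathcal R^\dagger x$, define
$$|x|_*=\|a\|_2,\qquad Kx=\sum_ta_t\mu^{-t}u_t .$$
Then $\Phi x=\sum_ta_t\mu^{-t}x_{t+1}=\mu\,\mathcal R(0,a_0,a_1,\dots)$. Hence $\Phi x\in E$ and $|\Phi x|_*\le\mu|x|_*$, which proves the first property.

Since $\sum_t(\lambda/\mu)^{2t}\le1/(\mu-\lambda)\le2n\nu$, the Cauchy–Schwarz inequality gives
$$\|(x,Kx)\|\le\sigma\sum_t|a_t|(\lambda/\mu)^t\le\sigma\sqrt{2n\nu}\;|x|_* .$$
The operator $\mathcal R^\dagger\mathcal R$ is an orthogonal projector of rank $\dim E$. Its squared Hilbert–Schmidt norm is therefore
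$$\sum_t|\mu^{-t}x_t|_*^2=\dim E\le n .$$
So one of the $\lceil\nu\rceil$ integers starting at $S$, say $s$, satisfies $|x_s|_*\le\mu^s\sqrt{n/\nu}$.

For $t\ge s$ we obtain $\|\tilde w_t\|\le\sqrt2\,\sigma n\mu^t\le\sigma\eta$. For $S\le t<s$ we have $\|\tilde w_t\|\le\sigma\lambda^t\le\sigma\eta$. ∎

**Lemma 3.** Let $w$ be a λ-decaying trajectory starting at $x\ne0$. There exist pairs $(z_t,v_t)$, $t\ge0$, and scalars $\gamma_t$, $t\ge1$, such that:

1. $Az_t+Bv_t=z_{t+1}+\gamma_{t+1}x$ for all $t\ge0$;
2. $\gamma_t=0$ for $t\le S$, and $\sum_t|\gamma_t|\le\eta$;
3. $(z_t,v_t)=w_t$ for $t<S$, and $\|(z_t,v_t)\|\le\frac1{2n}$ for $t\ge S$;
4. $(z_t,v_t)=0$ for $t\ge\bar N$.

*Proof.* Take $s$, $K$, $\Phi$ and $\tilde w$ from Lemma 2. By Lemma 1, (10) holds for some $D\in[T+S,\,T+S+\nu]$. Put $\gamma_j=c_{D-j}$ for $D-T<j\le D$, and $\gamma_j=0$ otherwise. This gives the second property. Define
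$$(z_t,v_t)=\tilde w_t-\sum_{j=1}^t\gamma_j\tilde w_{t-j}.$$
The first property holds because $\tilde w$ is a trajectory starting at $x$.

For $t<S$ the sum vanishes and $\tilde w_t=w_t$. Since $\|\tilde w_t\|\le\sigma$ for every $t$, for $t\ge S$ we get $\|(z_t,v_t)\|\le2\sigma\eta=\frac1{2n}$. This proves the third property.

For $t\ge s+D$, all the terms with a nonzero coefficient belong to the linear tail, and
$$(z_t,v_t)=(I,K)\,\Phi^{t-s-D}\Big(\Phi^D-\sum_{k<T}c_k\Phi^k\Big)x_s=0 .$$
Finally, using $1<\nu\le2\kappa$ and $\Delta\ge L>2$,
$$s+D\le T+2S+2\nu\le\nu(n+3\Delta+5)\le\kappa(n+6\Delta+11)\le\kappa(n+12\Delta).$$
As $s+D$ is an integer, it is at most $\bar N$. ∎

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 stops after at most $\kappa(n+12\Delta_\sigma)$ steps. If $X=\mathbb R^n$ and $A$ is nonsingular, the same bound holds for the convex hull condition (4).

*Proof.* The origin lies in $\Gamma_{\bar N}$. For $x\in\Omega\setminus\{0\}$, apply Lemma 3 to a λ-decaying trajectory from $x$, and set
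$$y_t=\gamma_tx,\qquad e_t=1-\sigma\sum_{j\le t}|\gamma_j| .$$
Since $\pm x\in\sigma\Omega$, we have $y_t\in(e_{t-1}-e_t)\Omega$. For $t<S$ we have $e_t=1$ and $(z_t,v_t)=w_t\in W$. For $t\ge S$ we have $\|(z_t,v_t)\|\le\frac12\le1-\sigma\eta\le e_t$.

Hence (7) holds with $N=\bar N$, and $x\in\Gamma_{\bar N}$ by Proposition 2. The last claim follows from Proposition 1. ∎

**Remark 2.** For symmetric polytopes $X$ and $U$, take as seed the segment from $-x$ to $x$. Then (7) is an LP with $O(n/(1-\lambda))$ stages that needs no precomputed terminal set. By the proof above it is feasible whenever $x$ lies in a λ-contractive set. By Proposition 1 and symmetry, it is feasible only if $x$ lies in a control invariant set.

### C. The stop condition as an LP problem

Let $X$ and $U$ be polyhedra, and let $\Omega=\{x:Hx\le h\}$ have nonempty interior. Testing (6) exactly is hard in general. For $N=1$ it is the test of control invariance, which is coNP-complete for polytopes given by inequalities [18].

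Following the idea of [1], we let the variables in (7) depend linearly on $x$. For $N>S$, consider the problem of minimizing $\beta\ge0$ over matrices $Z_t,V_t,Y_t$ and scalars $d_t\ge0$, subject to
$$\begin{aligned}
&Z_0=I,\quad Z_N=0,\quad AZ_t+BV_t=Z_{t+1}+Y_{t+1} &&(0\le t<N),\\
&Y_t\Omega\subseteq d_t\Omega &&(1\le t\le N),\\
&(Z_t,V_t)\,\Omega\subseteq\beta W &&(0\le t<S),\\
&(Z_t,V_t)\,\Omega\subseteq\tfrac\beta2W &&(S\le t<N),\\
&d_1=\dots=d_S=0,\qquad d_1+\dots+d_N\le\tfrac12 .
\end{aligned} \tag{12}$$
Multiples of polyhedra are written by scaling the right-hand sides of their inequalities. By the Farkas lemma, $Z\Omega\subseteq\{y:Gy\le g\}$ holds if and only if $\Lambda H=GZ$ and $\Lambda h\le g$ for some nonnegative matrix $\Lambda$. So (12) is an LP of size linear in $N$, and it optimizes the scale of the seed without gridding.

**Theorem 2.** For polyhedral data as above, if (12) is feasible with $\beta>0$, then the seed $\beta^{-1}\Omega$ satisfies (6). Under Assumption 2 and for $N\ge\bar N$, the problem is feasible with $\beta=\sigma n$. It is feasible with $\beta=1$ if, in addition, some matrix $K_0$ satisfies $K_0C\subseteq U$ and $(A+BK_0)C\subseteq\lambda C$.

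*Proof.* For $x\in\beta^{-1}\Omega$, the vectors $Z_tx$, $V_tx$, $Y_tx$ and the scalars $e_t=1-\sum_{j\le t}d_j$ satisfy (7) for the seed $\beta^{-1}\Omega$. This proves the first claim.

Choose $p_1,\dots,p_n\in\Omega$ maximizing $|\det[p_1\cdots p_n]|$. By Cramer's rule, every $x\in\Omega$ has coordinates $|\xi_i(x)|\le1$ in this basis. Apply Lemma 3 to a λ-decaying trajectory $w^i$ from each $p_i$, and define
$$(Z_t,V_t)x=\sum_i\xi_i(x)(z^i_t,v^i_t),\qquad Y_tx=\sum_i\xi_i(x)\gamma^i_tp_i,\qquad d_t=\sigma\sum_i|\gamma^i_t| .$$
The equalities in (12) hold, $Y_t\Omega\subseteq d_t\Omega$, and $\sum_td_t\le n\sigma\eta=\frac14$. For $x\in\Omega$, the seminorm of $(Z_t,V_t)x$ is at most $\frac12$ if $t\ge S$, and at most $\sigma n$ if $t<S$. So $\beta=\sigma n$ is feasible.

If $K_0$ exists, let it generate all the $w^i$. For $t<S$, the point $(Z_t,V_t)x$ then lies on the closed-loop trajectory from $x\in C$, and hence in $W$. So $\beta=1$ is feasible. ∎

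## IV. Lower bound on the horizon

We now show that, for symmetric data, the leading term $\kappa n$ cannot be improved by any other stop condition applied to the same preimages.

### A. A sequence with a late peak

**Lemma 4.** Let $\varrho\ge1$ and let $N$ be an integer with $0\le N\le\kappa(n-12\Delta_\varrho)$. There exist a real polynomial $p$ of degree less than $n$ and an integer $k^*>N$ such that $f_k=p(k)\lambda^k$ satisfies
$$f_{k^*}>\varrho\max_{0\le k\le N}|f_k| . \tag{13}$$

*Proof.* Write $L=L_\varrho$, $\Delta=\Delta_\varrho$ and $b=b_\lambda$. The hypothesis gives $n\ge12\Delta>24$, and therefore $\Delta=n^{1/3}L^{2/3}$. Set
$$\theta=\frac L{2\Delta}=\frac12\sqrt{\frac\Delta n}<0.15,\qquad M=\lceil4\theta n\rceil,\qquad J=\lceil2\Delta\rceil,\qquad q=n-2-J .$$
Then $\max\{M,J\}\le0.6n+1\le\frac56n-3\le q$. Also $M\le3n^{2/3}L^{1/3}$, so $J^2/M\ge L$ and $2M\theta^2\le\frac32L$.

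*Construction.* Let $\psi_j=4^{-M}\binom{2M}{M+j}$ and define the polynomials
$$\hat P(\omega)=\omega^{q-M}\Big(\frac{1+\omega}2\Big)^{2M}=\sum_j\psi_j\omega^{q+j},\qquad P(\omega)=\sum_{|j|\le J}\psi_j\omega^{q+j}.$$
Lowering a degree by truncating a binomial expansion is a device of Newman and Rivlin [19]. Hoeffding's inequality for $2M$ fair coin tosses gives $\sum_{|j|>J}\psi_j\le2e^{-J^2/M}\le2e^{-L}$.

Let $f_k$ be the Taylor coefficients of $F(\zeta)=b'(\zeta)P(b(\zeta))$. Since $\deg P\le n-2$, the function $F$ is a polynomial of degree at most $n-2$ divided by $(1-\lambda\zeta)^n$. Hence $f_k=p(k)\lambda^k$ with $\deg p<n$.

*The early coefficients are small.* For $0<r\le1$, the image of the circle $|\zeta|=r$ under $b$ is a circle in the closed unit disc, so its length is at most $2\pi$. By Cauchy's formula, for any polynomial $R$, the $k$-th Taylor coefficient of $b'\cdot R(b)$ has modulus at most
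$$r^{-k-1}\max_{|\zeta|=r}|R(b(\zeta))| . \tag{14}$$
With $r=1$, the contribution of $P-\hat P$ to $f_k$ is at most $2e^{-L}$.

For $\hat P$ take $r=\frac{\kappa-\theta}{\kappa+\theta}$. Let $|\zeta|=r$, $\omega=b(\zeta)$ and $\tau=|1+\omega|^2/4$. Then
$$1-|\omega|^2=\frac{(1-\lambda^2)(1-r^2)}{|1-\lambda\zeta|^2},\qquad|1+\omega|\le\frac{(1-\lambda)(1+r)}{|1-\lambda\zeta|}\le1+b(r).$$
Since $\kappa\frac{1-r}{1+r}=\theta$, these relations and (9) give $|\omega|^2\le1-4\theta\tau$ and $\tau\le(1+\theta)^{-2}$. Thus
$$|\hat P(\omega)|\le(1-4\theta\tau)^{(q-M)/2}\,\tau^M .$$
The derivative of the right-hand side in $\tau$ has the sign of $M-2\theta\tau(q+M)$. This is nonnegative for $\tau\le1$, because $M\ge4\theta n$ and $q+M\le2n$. Evaluating at $\tau=(1+\theta)^{-2}$ yields
$$|\hat P(\omega)|\le\Big(\frac{1-\theta}{1+\theta}\Big)^q(1-\theta^2)^{-M}\le\Big(\frac{1-\theta}{1+\theta}\Big)^qe^{3L/2}.$$

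By convexity of $\theta\mapsto\ln\frac{1+\theta}{1-\theta}$, we have $r^{-1}\le\big(\frac{1+\theta}{1-\theta}\big)^{1/\kappa}$. For $k\le N$ we also have $q-(k+1)/\kappa\ge10\Delta-4\ge8\Delta$. So (14) bounds the contribution of $\hat P$ by $e^{-16\theta\Delta+3L/2}\le e^{-L}$. Altogether,
$$\max_{0\le k\le N}|f_k|\le3e^{-L}=\frac3{8\varrho n^2}.$$

*Some coefficient is large.* Let $\zeta_0=\frac{\kappa-1/n}{\kappa+1/n}$, so that $\omega_0=b(\zeta_0)=\frac{n-1}{n+1}$. The identity $(1-\zeta^2)b'(\zeta)=1-b(\zeta)^2$ gives
$$(1-\zeta_0)b'(\zeta_0)\ge\frac{2n}{(n+1)^2}\ge\frac1n .$$
Moreover $P(\omega_0)\ge\omega_0^{n-1}(1-2e^{-L})\ge e^{-2}(1-2e^{-L})\ge\frac18$. The number $(1-\zeta_0)F(\zeta_0)$ is a weighted average of the $f_k$. Hence $f_{k^*}\ge\frac1{8n}$ for some $k^*$. This implies (13), and therefore $k^*>N$. ∎

### B. A system with no early invariant set

**Theorem 3.** Let $\lambda\in(0,1)$, $\varrho\ge1$, and let $N\ge0$ be an integer. Suppose that either

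- $N\le\kappa(n-12\Delta_\varrho)$, or
- $\varrho=1$ and $N<\frac{n-1}{1-\lambda}-1$.

Then there is a controllable single-input system of dimension $n$, with $A$ nonsingular, $X=\mathbb R^n$ and $U=[-1,1]$, for which the seed $\Omega=\mathcal B^n$ satisfies Assumption 2, but no control invariant set $\Sigma$ satisfies
$$\Omega\subseteq\Sigma\subseteq\varrho\;\mathrm{co}\Big(\bigcup_{k=0}^N\Omega_k\Big). \tag{15}$$

*Proof.* In the first case take $p$ and $k^*$ from Lemma 4. In the second case take $p(k)=\binom k{n-1}$, as in [12]. Then $f_k=0$ for $k<n-1$, and $f_{k+1}>f_k$ for $n-2\le k<\frac{n-1}{1-\lambda}-1$. So (13) holds with $k^*=\max\{N+1,n-1\}$.

The inequality (13) is strict and involves finitely many terms. It therefore remains true for $f_k=p(k)\lambda_0^k$ with some $\lambda_0\in(0,\lambda)$ close to $\lambda$, and we use this sequence from now on.

Take as state space the real polynomials $\pi$ of degree less than $n$, and define
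$$(A\pi)(k)=\lambda_0\,\pi(k+1),\qquad\ell(\pi)=\lambda_0^N\pi(N).$$
The only eigenvalue of $A$ is $\lambda_0$, and $\ell(A^jp)=f_{N+j}$ for every integer $j\ge-N$.

Given $\varepsilon>0$, let $B$ be the polynomial $\varepsilon k^{n-1}$. Its successive differences span the state space, so $(A,B)$ is controllable. Complete $p$ to a basis $p,p_2,\dots,p_n$, and use coordinates in the basis $p,\varepsilon p_2,\dots,\varepsilon p_n$. Let $\Omega$ be the unit box in these coordinates. Since $\lambda_0<\lambda$, there is an ellipsoid $C\supseteq\Omega$ with $AC\subseteq\lambda C$. So Assumption 2 holds with $u=0$.

Let $\varepsilon\to0$. From $\Omega_k=A^{-k}\big(\Omega\oplus\bigoplus_{i<k}(-A^iBU)\big)$ we get
$$\max_{x\in\Omega_k}\ell(x)=|f_{N-k}|+O(\varepsilon),\qquad0\le k\le N .$$
On the other hand, every admissible trajectory from $p\in\Omega$ satisfies $\ell(x_{k^*-N})=f_{k^*}+O(\varepsilon)$, uniformly in the input. By (13), for small $\varepsilon$ every such trajectory leaves the right-hand side of (15). A control invariant set containing $p$ would contain one of them entirely. ∎

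The proof needs only that $B$ is small. So the system can also be chosen to defeat all the seeds $\alpha\mathcal B^n$ with $\alpha$ above any prescribed positive threshold. Imposing a bounded constraint set $X\supseteq C$ only shrinks the sets $\Omega_k$ and $\Gamma_k$. Finally, even a dilation $\varrho=e^{o(n)}$ leaves the leading term $\kappa n$ unchanged.

**Theorem 4.** Let $N^*(n,\lambda)$ be the largest number of steps of Algorithm 1 over all data of state dimension $n$ satisfying Assumptions 1 and 2 with $\sigma=1$. Then
$$\big|N^*(n,\lambda)-\kappa n\big|\le12\,\kappa\,\Delta_1\qquad\text{and}\qquad N^*(n,\lambda)\ge\frac{n-1}{1-\lambda}-1 .$$
The same estimates hold for the convex hull condition (4), over the data that also have $X=\mathbb R^n$ and $\det A\ne0$.

*Proof.* The upper bound is Theorem 1. For the systems of Theorem 3, conditions (4) and (6) coincide. If they held at horizon $N$, then $\Sigma=\Gamma_N$ would be control invariant and would satisfy (15), which is impossible. ∎

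The constant 12 has not been optimized, and the first lower bound is informative only for large $n$. The second one shows that $N^*(n,\lambda)$ has order $n/(1-\lambda)$ for every $n\ge2$.

**Remark 3.** The two lemmas also give the worst-case determination index studied in [10]. Let $A$ have spectral radius at most $\lambda$, and let $X$ be symmetric and convex. Lemma 1 with $\mu=\lambda$ and $\sigma=1$ gives (10) for $A$, with $D\le\kappa(n+3\Delta_1)$. By induction, $A^kx\in X$ for $k<D$ then implies $A^kx\in X$ for all $k$. By Lemma 4, checking the times $k\le\kappa(n-12\Delta_1)$ does not always suffice, even for one scalar output.

## V. Examples

The first three examples show that Theorem 1 does not extend to the other conditions of [1]. Fix any $\lambda\in(0,1)$, any horizon $N\ge1$ and any scale $\alpha\in(0,1]$. With $M=5\lambda^{-N}/\alpha$ and $0\le a\le\lambda/2$, consider the controllable system
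$$A=\begin{bmatrix}\lambda&(\lambda-a)M\\0&a\end{bmatrix},\qquad B=\begin{bmatrix}0\\(1-\lambda)/M\end{bmatrix},\qquad U=[-1,1].$$
In the variables $\xi_1=x_{(1)}+Mx_{(2)}$ and $\xi_2=Mx_{(2)}$, it reads
$$\xi_1^+=\lambda\xi_1+(1-\lambda)u,\qquad\xi_2^+=a\xi_2+(1-\lambda)u .$$
The set $C=\{|\xi_1|\le M+1,\ |\xi_2|\le M\}$ contains $\mathcal B^2$ and is λ-contractive with $u=0$.

Take the seed $\Omega=\alpha\mathcal B^2$. After $k$ steps, the coordinate $x_{(1)}=\xi_1-\xi_2$ differs from its free response by at most $(1-\lambda)\sum_i(\lambda^i-a^i)\le1$. So $|\lambda^k\xi_1-a^k\xi_2|\le2$ on $\Omega_k$, and
$$\xi_1\le0.4\,\alpha M+\frac a\lambda|\xi_2|\qquad\text{on }\Omega_k,\quad1\le k\le N. \tag{16}$$
The point $\bar x=(0,\alpha)\in\Omega$ has $\xi_1=\xi_2=\alpha M$.

### A. Example 1: the N-step condition

Let $a=\alpha\lambda/2$ and $X=\mathbb R^2$. The point $\bar x$ violates (16), so (3) fails at all horizons up to $N$. Since $A$ is nonsingular, (4) holds for the whole unit box after a number of steps that depends only on $\lambda$. The advantage of (4) over (3) is therefore unbounded, both in the horizon and in the scale of the seed.

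### B. Example 2: singular dynamics

Let $a=0$ and $X=\mathbb R^2$. By (16), $\xi_1\le0.4\,\alpha M$ on the convex hull of $\Omega_1,\dots,\Omega_N$. This hull misses $\bar x$, so (4) fails.

### C. Example 3: bounded state

Let $a=\alpha\lambda/2$ and $X=C$. Now $|\xi_2|\le M$ on every $\Omega_k$, and (16) gives $\xi_1\le0.9\,\alpha M$ on their convex hull. So (4) fails, although $A$ is nonsingular.

In all three cases Theorem 1 applies to the nested iteration. For $\lambda\le2/5$ it even stops by the second step with the full seed $\mathcal B^2$. Indeed, (7) is satisfied with zero inputs by
$$e_1=1-\lambda-a,\quad e_2=0,\quad y_1=(\lambda+a)x,\quad z_1=Ax-y_1\in\lambda C,\quad y_2=-\lambda a\,x .$$

### D. Example 4: asymmetric seed

The dependence on $\sigma$ in Theorem 1 cannot be removed. In the construction of Theorem 3, take $n=2$, $p(k)=1+k$, $\ell(\pi)=\pi(0)$ and the seed $[-1/\sigma,1]\times[-1,1]$. Then $\ell(p)=1$, whereas for $k\ge1$
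$$\max_{x\in\Omega_k}\ell(x)=\frac{(k-1)\lambda_0^{-k}}\sigma+O(\varepsilon).$$
If $N\lambda^{-N}\le\sigma$, condition (6) fails for $\lambda_0$ close to $\lambda$ and small $\varepsilon$. For $n=2$ and fixed $\lambda$, the worst-case horizon thus has order $\ln\sigma$ as $\sigma\to\infty$, in agreement with Theorem 1.

## VI. Conclusions

For symmetric convex data and a seed contained in a bounded λ-contractive set, $(1+o(1))\,n\frac{1+\lambda}{1-\lambda}$ nested backward steps always produce a control invariant set containing the seed. Asymptotically fewer steps may leave no such set inside the hull of the preimages. The convex hull condition of [1] attains this optimum for nonsingular dynamics without state constraints. With singular dynamics or state constraints its horizon is unbounded, and nesting the hulls removes the obstruction. The true size of the second-order term and the case of systems with disturbances remain open.
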